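# Verifying solvability and the local error bound for polynomial systems with semidefinite constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast local convergence theorems for $F(x)=0$, $x\in\Omega$, assume that a solution exists and that the residual provides an error bound near it. We study the cost of checking these hypotheses when $F$ is a polynomial map in $n$ variables and $\Omega$ is given by a linear matrix inequality, both with rational data. Deciding the error bound at a given solution is $\forall\mathbb R$-complete, already for quadratic equations and one sign constraint. Nevertheless, the two hypotheses can be tested together. Given a constant $\kappa$ and a point whose residual satisfies a Kantorovich-type smallness condition, an algorithm either proves that the error bound with constant $\kappa$ fails in a small ball, or computes an exact solution in that ball near which it holds with constant $7\sqrt n\,\kappa$. No rank condition, isolatedness or strict complementarity is assumed. The number of unit-cost arithmetic operations is polynomial in the input length, and in particular in $\log\kappa$. A polynomial bound on the bit cost would place the problem PosSLP in P.

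MR Subject Classification: 90C30, 90C22, 90C60, 65H10.

Keywords: Nonlinear equation, convex constraint, local error bound, nonisolated solution, certification, complexity.

## §1 Introduction

We study the constrained system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is smooth and $\Omega$ is closed and convex. Its solution set is denoted by $X^*$.

Yamashita and Fukushima [19] proved that the Levenberg-Marquardt method needs only an error bound, and not a nonsingular Jacobian, to converge quadratically. Kanzow, Yamashita and Fukushima [9] extended this to (1). Jia and Zhu [8] base the local analysis of their projected gradient trust-region method on the same two hypotheses: there is a solution $x^*$, and for some $\tau>0$,

$$\tau\operatorname{dist}(x,X^*)\le\|F(x)\|\qquad\text{for all }x\in\Omega\text{ near }x^*. \tag{2}$$

The geometric consequences of such bounds are studied in [5, 6].

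In the nonsingular case, Kantorovich's theorem or Smale's test [16] confirms the hypotheses from a computed point. These tests do not extend to (2), because an arbitrarily small perturbation of a system satisfying (2) can make it unsolvable. Exact methods cover some related situations. Isolated solutions of overdetermined systems can be certified through univariate representations [1], whose degree may be exponential. For linear matrix inequalities, an approximation to a solution of maximal rank can be turned into a polynomial system with an isolated real solution [11], which still has to be solved. Without constraints, (2) at a given solution reduces to a zero test for algebraic power series, a problem studied in [3]. We know of no polynomial bound for verifying the hypotheses in the constrained, nonisolated case.

We give such a bound for polynomial $F$ and for sets $\Omega$ defined by a linear matrix inequality, which include all polyhedra. From a point with a small residual, our algorithm either refutes the error bound with a proposed constant $\kappa$, or produces an exact solution near which it holds with constant $7\sqrt n\,\kappa$ (Theorem 3.1). Here the residual includes the constraint violation. As a consequence, exact semidefinite feasibility can be decided with polynomially many operations, under the promise that feasible instances obey a given norm bound and a given error bound (Corollary 3.1). For the general feasibility problem see [13].

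The alternative in this statement matters, since each hypothesis alone is hard. Existence of a nearby solution is $\exists\mathbb R$-hard, and the error bound at a given solution is $\forall\mathbb R$-complete (Theorem 4.1). For polyhedra, the question becomes equivalent to PosSLP once the solution may be moved by an arbitrarily small amount (Theorem 4.2).

Several ideas come from elsewhere. Discarding a constraint with a large slack and then rescaling is the principle of Tardos' linear programming algorithm [17]. We apply it to nonlinear matrix inequalities through Schur complements. Deciding signs by Newton's method and a separation bound follows [2, 18], and the replacement of generic numbers by rapidly decreasing ones follows [10]. The first hardness construction for (2) is modelled on the hardness of local minimality [12].

Our upper bounds count arithmetic operations on numbers that may have exponentially many digits. They are complexity results, and no practical efficiency is claimed.

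Section 2 describes the algorithm. Section 3 proves its correctness and bounds its cost. Section 4 treats the complexity of the error bound at a given solution.

## §2 Algorithm

From now on the components of $F$ are polynomials with rational coefficients, and $\Omega=\{x\mid A(x)\succeq0\}$, where $A$ is a symmetric matrix of rational affine functions. Polyhedra are given by diagonal $A$. Put

$$G=\operatorname{diag}(F_1,\dots,F_m,-F_1,\dots,-F_m,A),\qquad \varphi(x)=\max\{0,-\lambda_{\min}(G(x))\}. \tag{3}$$

Then $X^*=\varphi^{-1}(0)$. The algorithm uses only that $G$ is a symmetric $p\times p$ matrix of rational polynomials. For any symmetric matrix function $S$, define $\varphi_S$ in the same way.

We write $\|\cdot\|$ for the Euclidean norm, the spectral norm and the induced norms of derivatives. We write $|\cdot|$ for the largest absolute value of an entry, which is $0$ for an empty matrix. The closed ball with center $x$ and radius $\delta$ is $\mathcal B_\delta(x)$.

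**Definition 2.1.** The *error bound holds with constant $\kappa$* on a set $U$ if

$$\operatorname{dist}(x,X^*)\le\kappa\,\varphi(x)\qquad\text{for all }x\in U, \tag{4}$$

where the distance to the empty set is infinite. It *holds at* $x^*\in X^*$ if it holds with some constant on some neighborhood of $x^*$.

Since $\varphi=|F|$ on $\Omega$, (4) near $x^*$ implies (2) with $\tau=1/\kappa$. The converse holds, with another constant, if $A$ is diagonal or is positive definite at some point. In those cases $\operatorname{dist}(x,\Omega)=O(\varphi(x))$ on bounded sets, by Hoffman's bound [7] or by convexity, and one applies (2) to the projection of $x$ onto $\Omega$.

An *operation* is an addition, subtraction, multiplication, division or comparison, counted at unit cost. PosSLP is the problem of deciding whether an integer, built from $1$ by a given straight-line program with $+,-,\times$, is positive. The decision problems solvable with polynomially many operations on rational numbers form the class $\mathrm P^{\mathrm{PosSLP}}$ [2]. Throughout, coefficients are written in binary and exponents in unary.

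We need three standard tools.

**Lemma 2.1.** *Let $Q\subset\mathbb R^k$ be defined by linear matrix inequalities and a bound $\|d\|\le a$, and let $0<b\le a$. One can either find a point of $Q$ or correctly conclude that $Q$ contains no ball of radius $b$. The number of operations is polynomial in $k$, the sizes of the matrices and $\log(a/b)$, independently of the entries.*

This is the cutting-plane method of Yamnitsky and Levin [20], which uses only rational operations. Symmetric Gaussian elimination supplies the cuts: it verifies $W\succeq0$ or finds $v$ with $v^TWv<0$.

**Lemma 2.2.** *Let $J$ be a matrix with $n$ columns and let $K>0$. Run Gaussian elimination with complete pivoting until no remaining entry exceeds $1/K$ in absolute value. Let $R$ and $C$ be the sets of pivot rows and columns, and put $J_0=J_{RC}$ and $Z=J_{\bullet C}J_0^{-1}$. Then*

$$|J_0^{-1}v|\le4^nK|v|,\qquad |Zv|\le2^n|v|,\qquad |J-ZJ_{R\bullet}|\le1/K. \tag{5}$$

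*Proof.* The pivots exceed $1/K$ in absolute value, and all multipliers have absolute value at most $1$. The inverse of a unit lower triangular matrix with such entries has absolute row sums at most $1,2,4,\dots$. This gives the first two bounds. The third is the stopping rule. □

**Lemma 2.3.** *There is an integer $a$ with the following property. Consider a prenex formula over the reals, with integer coefficients, length at most $T$ and at most three blocks of quantifiers. Put $D=2^{T^a}$.*

(1) *If it has one free variable, its truth value is constant on $(0,2^{-2D}]$. If it defines a single number $v\ne0$, then $2^{-2D}<|v|<2^{2D}$.*

(2) *Its truth value is constant near the point with coordinates $\varepsilon_i=2^{-(2D)^i}$.*

*Proof.* By quantifier elimination [4, 14], the formula is equivalent to a Boolean combination of sign conditions on nonzero integer polynomials of degree less than $D$, with coefficients of absolute value less than $2^D$. Cauchy's bound on roots gives (1). The substitution $\varepsilon_i=t^{(2D)^{i-1}}$ sends distinct monomials to distinct powers of $t$. By Cauchy's bound again, none of the polynomials vanishes at $t=2^{-2D}$, which gives (2). □

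These numbers can be computed by polynomially many squarings.

The input of the algorithm consists of $G$, a point $x_0\in\mathbb Q^n$, and rational numbers $\kappa\ge1$ and $r_0>0$. We allow $r_0$ to be given by a straight-line program. Let $N$ be the total input length, and put $\mathcal B=\mathcal B_{3\kappa r_0}(x_0)$.

**Assumption 1.** $\varphi(x_0)\le r_0$, and $4\kappa^2r_0\|G''(x)\|\le1$ for all $x\in\mathcal B$.

Let $\Lambda=1+\sum_{i,j,k}|\partial_kG_{ij}(x_0)|$. Assumption 1 gives $\|G'\|\le\Lambda$ on $\mathcal B$. The next lemma is an inexact constrained Gauss-Newton step.

**Lemma 2.4.** *Let Assumption 1 hold. Let $0<r\le r_0$, $\varphi(x)\le r$ and $\mathcal B_{\kappa r}(x)\subset\mathcal B$. With a number of operations polynomial in $N$, independently of $x$ and $r$, one can either find $x_+\in\mathcal B_{\kappa r}(x)$ with $\varphi(x_+)\le r/2$, or prove that (4) fails at $x$.*

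*Proof.* Apply Lemma 2.1, with $b=r/(16\Lambda)$, to the set

$$\|d\|\le\kappa r,\qquad G(x)+G'(x)d+\tfrac r4I\succeq0. \tag{6}$$

For $\|d\|\le\kappa r$, the linearization error of $G$ has norm at most $r/8$. So any point $d$ of (6) gives $\varphi(x+d)\le r/2$.

Suppose that $x+d^*\in X^*$ with $\|d^*\|\le\kappa r$. Then (6) contains $\mathcal B_{\kappa r}(0)\cap\mathcal B_{r/(8\Lambda)}(d^*)$, which contains a ball of radius $b$. Hence, if no point is found, $\operatorname{dist}(x,X^*)>\kappa r\ge\kappa\varphi(x)$. □

We first state the algorithm over the real numbers, with the solution of (8) counted as one instruction. Theorem 3.1 removes this idealization. "Next round" means: increase $j$ by one and go to step 1.

**Initialization step**

Put $\Gamma=(4p)^p\Lambda$, and let $K$ be the least power of two with

$$K\ge64\,np\,4^n\kappa\Gamma. \tag{7}$$

Take numbers $\varepsilon_1,\dots,\varepsilon_{n(p+1)}\in(0,1)$, to be specified before Lemma 3.4. Set $S=G$, $z=x_0$, $r=r_0$ and $j=0$.

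**Main step**

1. Starting at $z$, apply Lemma 2.4 exactly $10\log_2K$ times, with the residual bounds $r,r/2,r/4,\dots$. If it proves a failure of (4), stop and report *refuted*. Otherwise let $c$ be the last point, and set $\rho=K^{-6}r$ and $B=\mathcal B_\rho(c)$.

2. If $j\ge1$, choose a largest diagonal entry of $S(c)$. Replace the function $S$ by its Schur complement with respect to that entry.

3. If $|S(c)|\ge K^{-3}\rho$, set $(z,r)=(c,K^{-4}\rho)$ and start the next round.

4. Let $J$ be the Jacobian at $c$ of the entries of $S$. Apply Lemma 2.2, and let $\bar C$ be the complement of $C$. Put $\hat x=c+K^{-4}\rho\,(\varepsilon_{jn+1},\dots,\varepsilon_{jn+n})$, and let $y$ solve
$$S_R(y)=0,\qquad y_{\bar C}=\hat x_{\bar C},\qquad y\in B. \tag{8}$$

5. If $S(y)\ne0$, set $(z,r)=(y,\,p|S(y)|)$ and start the next round.

6. For each $i\in C$ and each sign, apply Lemma 2.1 with $b=K^{-3}$ to the following subset of the coordinate subspace $\mathbb R^C$:
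$$|d|\le2,\qquad \pm d_i\ge1,\qquad S'(y)d+K^{-2}I\succeq0. \tag{9}$$
If some $d$ is found, put $t=\rho/K$, set $(z,r)=(y+td,\,2K^{-2}t)$ and start the next round.

7. Let the columns of $V$ be a basis of $\ker G(y)$, and let $\Pi$ be the orthogonal projector onto the row space of $S_R'(y)$. For each $i\le n$ and each sign, apply Lemma 2.1 with $b=K^{-3}$ to the following subset of $\mathbb R^n$:
$$|d|\le2,\qquad \pm(\Pi d)_i\ge1,\qquad V^T\bigl(G'(y)d+\tfrac1{2\kappa}I\bigr)V\succeq0. \tag{10}$$
If some $d$ is found, report *refuted*. Otherwise report *certified* and return $\bar x=y$.

**Remark.** The matrix $S$ represents the constraints that are not yet known to be slack. Step 5 may reduce the scale by an enormous factor, since $S(y)$ can be doubly exponentially small. The cost of a round does not depend on the scale, and every new round removes one row and column of $S$.

## §3 Finite termination analysis

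Assumption 1 is in force in Lemmas 3.1–3.4. We shall show that after step 2 of round $j$, we have $B\subset\mathcal B$, the matrix $S$ has order $p-j$ and is analytic on $B$, and

$$\varphi(c)\le K^{-4}\rho,\qquad \varphi\le\varphi_S\le(4p)^j\varphi,\qquad \|S'\|\le(4p)^j\Lambda,\qquad \|S''\|\le K^{-3}/\rho, \tag{11}$$

where the last three relations hold on $B$. Call a round with these properties *regular*. In a regular round $\|S'\|\le\Gamma$ on $B$, and the Jacobian $J$ at $c$ satisfies

$$|S(x)-S(x')-J(x-x')|\le K^{-3}\|x-x'\|\qquad(x,x'\in B). \tag{12}$$

**Lemma 3.1.** *Suppose that a regular round reaches step 4, and let $\|x-c\|\le2\sqrt nK^{-4}\rho$. Then $B$ contains exactly one zero $y(x_{\bar C})$ of $S_R$ whose $\bar C$-coordinates equal those of $x$. It satisfies*

$$\|y(x_{\bar C})-c\|\le\rho/(8K),$$

*and it is analytic and $K^3$-Lipschitz in $x_{\bar C}$. After $\ell$ Newton steps in the variables $x_C$, started at $x$, the error is at most $2^{-2^\ell}\rho$.*

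*Proof.* Put $\beta=K^2/64$. By (5) and (7), $\|J_0^{-1}v\|\le\beta|v|$. By (12), the map $x_C\mapsto x_C-J_0^{-1}S_R(x)$ has Lipschitz constant at most $\beta K^{-3}\le1/2$ on every slice of $B$ with $x_{\bar C}$ fixed. This gives uniqueness.

The test in step 3 has failed, so

$$|S(x)|\le K^{-3}\rho+2\sqrt n\,\Gamma K^{-4}\rho\le2K^{-3}\rho.$$

The contraction principle gives a zero within $4\beta K^{-3}\rho=\rho/(16K)$ of $x$, hence within $\rho/(8K)$ of $c$.

The partial Jacobian $\partial_CS_R$ is invertible on $B$, with $\|(\partial_CS_R)^{-1}v\|\le2\beta|v|$. Analyticity follows. By (12), the difference $\Delta$ of two zeros satisfies $\|\Delta_C\|\le\beta\Gamma\|\Delta_{\bar C}\|+\|\Delta\|/2$, whence $\|\Delta\|\le K^3\|\Delta_{\bar C}\|$. Finally, a Newton step turns an error $e$ into an error at most $\beta K^{-3}e^2/\rho\le e^2/\rho$. □

The following lemma is the main step. Whenever a new round is started, $S$ stays away from zero wherever the next refinement can go.

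**Lemma 3.2.** *A pair $(z,r)$ produced in step 3, 5 or 6 of a regular round satisfies $r>0$ and*

$$\varphi(z)\le r,\qquad \mathcal B_{3\kappa r}(z)\subset B,\qquad |S(x)|\ge r/K\quad\text{for }x\in\mathcal B_{2\kappa r}(z). \tag{13}$$

*Proof.* In step 3 the first two relations follow from (11) and (7). Also $|S(x)|\ge Kr-2\kappa\Gamma r\ge r$.

In step 5 put $\sigma=|S(y)|$, so that $r=p\sigma$. Then $\varphi(y)\le\varphi_S(y)\le\|S(y)\|\le r$. By Lemma 3.1,

$$\sigma\le K^{-3}\rho+\Gamma\rho/(8K)\le\Gamma\rho/(4K).$$

Hence $3\kappa r\le\rho/2$, which gives the inclusion.

Consider $W=S-ZS_R$. We have $W(y)=S(y)$. By (5) and (12), on $B$,

$$|W(x)-W(y)|\le\bigl(\sqrt n/K+(1+2^n)K^{-3}\bigr)\|x-y\|\le\frac{2\sqrt n}K\|x-y\|.$$

For $\|x-y\|\le2\kappa p\sigma$ this is at most $\sigma/2$. Since $|W|\le2^{n+1}|S|$, we obtain $|S(x)|\ge2^{-n-2}\sigma\ge r/K$.

In step 6 we have $S(y)=0$ and $\|d\|\le2\sqrt n$. The inclusion follows from

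$$\frac{\rho}{8K}+\frac{2\sqrt n\,\rho}{K}+\frac{6\kappa\rho}{K^3}\le\rho.$$

Taylor's formula and (11) give $\|S(z)-tS'(y)d\|\le2nK^{-4}t\le K^{-2}t$. With (9), this yields $\varphi(z)\le\varphi_S(z)\le r$. Since $|d|\ge1$, (5) and (12) give

$$|S_R(z)|\ge4^{-n}K^{-1}t-K^{-2}t=\tfrac12(4^{-n}K-1)\,r\ge31\kappa\Gamma r.$$

On $\mathcal B_{2\kappa r}(z)$ the entries of $S$ change by at most $2\kappa\Gamma r$, and (13) follows. □

**Lemma 3.3.** *For any choice of the $\varepsilon_i\in(0,1)$, every round that passes step 1 is regular, and there are at most $p+1$ rounds.*

*Proof.* We use induction on $j$. By Assumption 1 for $j=0$, and by Lemma 3.2 afterwards, a round starts with $\varphi(z)\le r\le r_0$ and $\mathcal B_{3\kappa r}(z)\subset\mathcal B$. The steps of Lemma 2.4 have total length at most $2\kappa r$, so its hypotheses hold at each call. Thus

$$c\in\mathcal B_{2\kappa r}(z),\qquad B\subset\mathcal B_{3\kappa r}(z),\qquad \varphi(c)\le K^{-10}r=K^{-4}\rho.$$

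For $j=0$ the rest of (11) follows from Assumption 1.

Let $j\ge1$. Write $S$ for the matrix of the previous round, and $\rho_-\ge r$ for its radius. By (13), $\alpha:=|S(c)|\ge r/K$. In particular $S$ is not empty, so $j\le p$. Moreover, $\varphi_S(c)\le K^{-9}r\le\alpha/20$.

The matrix $S(c)+\varphi_S(c)I$ is positive semidefinite, so its largest entry in absolute value lies on the diagonal. Therefore the chosen pivot, say $S_{11}(c)$, is at least $0.9\alpha$. On $B$ the entries change by at most $\Gamma\rho\le0.1\alpha$. Hence $S_{11}\ge0.8\alpha$ and $|S|\le1.1\alpha$ on $B$.

Write $S$ in blocks, with $S_{21}$ the rest of its first column, and put

$$w=S_{21}/S_{11},\qquad E=\begin{pmatrix}-w^T\\ I\end{pmatrix}.$$

The Schur complement is $S_+=E^TSE$, and $\|E\|^2=1+\|w\|^2\le4p$. If $S+sI\succeq0$ with $s\ge0$, then $S_++4ps\,I\succeq0$. If $S_++sI\succeq0$, then $S+s\operatorname{diag}(0,I)\succeq0$. Thus $\varphi_S\le\varphi_{S_+}\le4p\,\varphi_S$.

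The first row of $SE$ vanishes. Differentiating, with $u(d)=E^T(S'd)e_1$, we get

$$S_+'d=E^T(S'd)E,\qquad S_+''[d,d']=E^TS''[d,d']E-\frac{u(d)u(d')^T+u(d')u(d)^T}{S_{11}}.$$

So $\|S_+'\|\le4p\|S'\|$. Since $\rho\le K^{-6}\rho_-$ and $\rho/\alpha\le K^{-5}$,

$$\rho\|S_+''\|\le4pK^{-9}+10p\,\Gamma^2K^{-5}\le K^{-3}.$$

This proves (11). □

By Lemmas 2.1, 2.4 and 3.3, the number of instructions is bounded by a fixed polynomial in $N$, whatever the $\varepsilon_i$ are. Any initial part of a run can be described by an existential formula with free variables $\varepsilon_i$. It has one quantified variable for each computed value and one equation for each arithmetic instruction, and it contains the conditions (8) for each execution of step 4. Auxiliary variables express the rational function $S$.

The length of this formula, with the condition $S(y)=0$ added, has a polynomial bound $T(N)$. **We fix the $\varepsilon_i$ as in Lemma 2.3(2) for this $T(N)$.**

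**Lemma 3.4.** *If step 7 is reached, then $y\in X^*$, and near $y$ the set $X^*$ coincides with the analytic manifold $\mathcal M=\{x\mid S_R(x)=0\}$, of dimension $n-\operatorname{card}C$.*

*Proof.* Consider the formula describing the run up to the last step 5, together with $S(y)=0$. It is true at the chosen $\varepsilon$, and hence near $\varepsilon$ by Lemma 2.3(2).

Vary only the $n$ parameters of the last round. By the uniqueness in Lemma 3.1, the formula forces all values computed before $\hat x$ to stay the same. So it says that $S(y(x_{\bar C}))=0$ for all $x_{\bar C}$ near $y_{\bar C}$. Thus $S$ vanishes on $\mathcal M$ near $y$, and these points are solutions by (11).

Now let $d\in\mathbb R^C$ with $|d|=3/2$. If $S'(y)d+\frac12K^{-2}I\succeq0$, then the ball of radius $K^{-3}$ around $d$ lies in one of the sets (9), and step 6 would have found a point. Therefore

$$\lambda_{\min}(S'(y)d)\le-\tfrac13K^{-2}|d|\qquad(d\in\mathbb R^C).$$

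For $x$ near $y$ put $d=x-y(x_{\bar C})\in\mathbb R^C$. Then $S(x)=S'(y)d+o(\|d\|)$ as $x\to y$. Hence $\varphi_S(x)>0$ unless $d=0$, and by (11) every solution near $y$ lies on $\mathcal M$. □

We can now prove the main result.

**Theorem 3.1.** *Let $G$ be a symmetric matrix of rational polynomials, and let $x_0,\kappa,r_0$ satisfy Assumption 1. With a number of unit-cost operations on rational numbers that is polynomial in $N$, one can reach one of the following conclusions, and the conclusion reached is correct.*

(a) *The error bound with constant $\kappa$ does not hold on $\mathcal B$.*

(b) *There is an exact solution $\bar x\in\mathcal B$ near which the error bound holds with constant $7\sqrt n\,\kappa$ and $X^*$ is an analytic manifold.*

*In case (b) the dimension of the manifold is computed. For every $\ell$, a rational vector within $2^{-2^\ell}$ of $\bar x$ is obtained with a number of operations polynomial in $N$ and $\ell$.*

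*Proof.* We show that *refuted* implies (a), that *certified* implies (b), and that the run can be reproduced in rational arithmetic.

*Refutation.* A stop in step 1 gives (a) by Lemma 2.4. Suppose that step 7 finds $d$. By Lemma 3.4, as $t\downarrow0$,

$$\operatorname{dist}(y+td,X^*)=t\|\Pi d\|+o(t)\ge t+o(t).$$

We have $G(y)\succeq0$, and by (10) the matrix $G'(y)d+\frac2{3\kappa}I$ is positive definite on $\ker G(y)$. Hence $G(y)+t\bigl(G'(y)d+\frac2{3\kappa}I\bigr)\succ0$ for small $t>0$. This gives $\kappa\varphi(y+td)\le\frac23t+O(t^2)$. Since $y$ is an interior point of $\mathcal B$, (a) follows.

*Certification.* Suppose that step 7 finds nothing, and that there are $x_k\to y$ with $\operatorname{dist}(x_k,X^*)>7\sqrt n\,\kappa\varphi(x_k)$. Let $x_k'$ be a solution nearest to $x_k$. For large $k$, the vector $d_k=x_k-x_k'$ is nonzero and normal to $\mathcal M$ at $x_k'$.

Let $V(x)$ be the product of the matrices $E(x)$ and the permutations used in Lemma 3.3. It is continuous, has full column rank, and satisfies $V(x)^TG(x)V(x)=S(x)$. Since $G(y)\succeq0$ has rank $j$, the columns of $V(y)$ span $\ker G(y)$. Condition (10) does not depend on the choice of basis.

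From $G(x_k)+\varphi(x_k)I\succeq0$ and $S(x_k')=0$ we obtain

$$V(x_k')^T\Bigl(G'(x_k')d_k+\bigl(\varphi(x_k)+O(\|d_k\|^2)\bigr)I\Bigr)V(x_k')\succeq0.$$

Multiply by $3/(2|d_k|)$ and pass to a convergent subsequence. The limit $d$ satisfies $|d|=3/2$, $\Pi d=d$ and

$$V(y)^T\bigl(G'(y)d+\tfrac3{14\kappa}I\bigr)V(y)\succeq0.$$

The ball of radius $K^{-3}$ around $d$ then lies in one of the sets (10), a contradiction. Together with Lemma 3.4, this proves (b) with $\bar x=y$.

*Rational arithmetic.* Include the computation of the $\varepsilon_i$ in the run, and regard each comparison as a sign test on a computed difference. The run has at most $T_1$ instructions, with $T_1$ polynomial in $N$. Each of its values is defined by an existential formula of polynomial length. By Lemma 2.3(1), there is $Q=2^{2^q}\ge K^4$, with $q$ a fixed polynomial in $N$, such that every nonzero value has absolute value between $1/Q$ and $Q$.

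Now perform the run on rational approximations. Replace each solution of (8) by $\ell$ Newton steps, and treat a tested value as zero when its approximation has absolute value less than $1/(2Q)$.

Suppose that all errors so far are at most $\zeta$, where $2^{-2^\ell}\le\zeta\le Q^{-2}$. Then the next sign test is answered correctly, and the next arithmetic operation has error at most $4Q^3\zeta$. In step 4, the computed value $K^{-4}\rho$ is at least $1/Q\ge\zeta$. So Lemma 3.1 applies to the approximation of $\hat x$, and the resulting error is at most $K^3\sqrt n\,\zeta+2^{-2^\ell}\rho$. In every case the new error is at most $Q^4\zeta$.

If $Q^{4T_1}2^{-2^\ell}\le Q^{-2}$, induction shows that the rational run follows the exact one. This condition holds for some $\ell=q+O(\log T_1)$. Each Newton step takes polynomially many operations. The final error is at most $Q^{4T_1}2^{-2^\ell}$ in each coordinate, so increasing $\ell$ gives the last assertion. □

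In particular, if the error bound holds with constant $\kappa$ on $\mathcal B$, the outcome is (b). The neighborhood in (b) may be much smaller than $\mathcal B$.

**Remark.** Theorem 3.1 gives an exact stopping test for iterative methods such as those in [8, 9]. Let rational iterates $x_k$ converge to a solution at which the error bound holds. Let $\kappa_k$ be the largest positive integer not exceeding $k$ with $\varphi(x_k)\le\kappa_k^{-3}$. For all large $k$, the input $(x_k,\kappa_k,\kappa_k^{-3})$ satisfies Assumption 1 and gives (b).

For affine $G$ no starting point is needed.

**Corollary 3.1.** *Let a rational linear matrix inequality $A(x)\succeq0$ and positive integers $a,\kappa$ be given in binary. Suppose that either the inequality is infeasible, or it has a solution of norm at most $a$ and satisfies (4), with $G=A$, on $\mathcal B_{a+3}(0)$. Then its feasibility can be decided with polynomially many operations.*

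*Proof.* Put $r_0=1/(3\kappa)$ and $b=r_0/(2\Lambda)$. In the feasible case, the set

$$\|x\|\le a+1,\qquad A(x)+\tfrac{r_0}2I\succeq0$$

contains a ball of radius $b$. So Lemma 2.1 either proves infeasibility or finds a point of this set. By bisection, round that point to a vector $x_0$ of polynomial length within distance $b$. Assumption 1 holds because $G''=0$, and $\mathcal B\subset\mathcal B_{a+3}(0)$. Outcome (b) proves feasibility, and outcome (a) excludes it by the hypothesis. □

No strictly feasible point is assumed in the feasible case, and no margin in the infeasible case.

## §4 Complexity of the local error bound

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ consists of their complements. They contain NP and coNP, respectively. We use the following result [15, Lemma 3.9]: it is $\exists\mathbb R$-complete to decide whether rational polynomials $f_i$ of degree at most two have a common zero in the unit ball.

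**Theorem 4.1.** (1) *It is $\exists\mathbb R$-hard to decide whether $\mathcal B$ contains a solution, even for inputs satisfying Assumption 1.*

(2) *It is $\forall\mathbb R$-complete to decide whether the error bound holds at a given rational solution $x^*$. This remains true when $F$ is quadratic, $F'(x^*)$ has full row rank, and $\Omega$ is given by one sign constraint.*

(3) *If $\Omega$ may be a closed convex cone defined by a linear matrix inequality with auxiliary variables, then deciding inequality (2) is $\forall\mathbb R$-hard even for one linear equation.*

*Proof.* For the first part, take $\Omega$ to be the unit ball, $x_0=0$, $\kappa=r_0=1$ and $F=\eta f$. Assumption 1 holds for a small rational $\eta>0$ of polynomial length.

For the other hardness claims, homogenize the $f_i(\xi)$ with a variable $\xi_0$, and add the form $\|\xi\|^2+\xi_*^2-\xi_0^2$ with one more variable $\xi_*$. The resulting quadratic forms $q_i(u)=u^TQ_iu$ have a nontrivial common zero exactly when the $f_i$ have a common zero in the unit ball.

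*Hardness with one sign constraint.* Consider, at the origin, the system

$$y_i=q_i(u),\qquad v=\|u\|^2,\qquad w=v^2,\qquad s=\|y\|^2-vw,\qquad s\ge0.$$

Its Jacobian has full row rank. The equations define a graph over $u$, on which $s=\sum_iq_i(u)^2-\|u\|^6$.

If there is no nontrivial common zero, then $\sum_iq_i(u)^2\ge\mu\|u\|^4$ for some $\mu>0$. So $X^*=F^{-1}(0)$ near the origin, and the error bound holds by the rank condition.

Otherwise let $e$ be a common zero with $\|e\|=1$. The point $(u,y,v,w,s)=(te,0,t^2,t^4,0)$ lies in $\Omega$ and has residual $t^6$. A solution with $u=te+\Delta$ and $\|\Delta\|\le t/2$ satisfies

$$t^6/64\le\sum_iq_i(u)^2=O(t^2\|\Delta\|^2).$$

So the distance to $X^*$ is at least a constant times $t^2$, and the error bound fails.

*Membership in $\forall\mathbb R$.* Let $L\ge1$ be a bound of polynomial length for $\|G''\|$ on $\mathcal B_1(x^*)$. For $0<t\le1/2$, let $\Phi(t)$ state that there are $x\in\mathcal B_t(x^*)$ and $r>0$, with $\varphi(x)\le r\le t^2/(4L)$, for which (6) is empty when $\kappa=1/t$. By the minimax theorem, emptiness means that some $Y\succeq0$ of trace one satisfies

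$$\langle Y,G(x)\rangle+\frac rt\,\|G'(x)^*Y\|+\frac r4<0.$$

Writing semidefinite matrices as products $UU^T$ makes $\Phi$ an existential formula of polynomial length.

If $\Phi(t)$ is true, the proof of Lemma 2.4 gives a point of $\mathcal B_t(x^*)$ with $\operatorname{dist}(x,X^*)>\varphi(x)/t$. So if the error bound holds at $x^*$, then $\Phi(t)$ is false for all small $t$.

Conversely, suppose that $\Phi(t)$ is false for one $t$. Start at any $x\in\mathcal B_{t/2}(x^*)$ with $0<\varphi(x)\le t^2/(4L)$, and with $r=\varphi(x)$. The halving steps of Lemma 2.4 continue forever inside $\mathcal B_t(x^*)$, and converge to a solution within $2\varphi(x)/t$ of $x$. So the error bound holds at $x^*$.

By Lemma 2.3(1), failure of the error bound is therefore equivalent to $\Phi(2^{-2D})$. Repeated squaring turns this into an existential sentence of polynomial length.

*Hardness with one linear equation.* Let $\mathcal K=\{U\succeq0\mid\langle Q_i,U\rangle=0\text{ for all }i\}$. Let $\Omega$ consist of the triples $(Y,\lambda,t)$, with $Y$ symmetric and $t\ge0$, for which some $U\in\mathcal K$ and some symmetric $P$ satisfy

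$$\|Y-U-P\|_{\mathrm F}\le\lambda-\operatorname{tr}U,\qquad \|P\|_{\mathrm F}^2\le t\operatorname{tr}U.$$

Here $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Both conditions can be written as linear matrix inequalities. The cone $\Omega$ is closed, because $U$ and $P$ are bounded when $\lambda$ and $t$ are. Take $F=t$ and $x^*=0$. Since $\|U\|_{\mathrm F}\le\operatorname{tr}U$, we have $X^*=\{(Y,\lambda,0)\mid\|Y\|_{\mathrm F}\le\lambda\}$.

If the $q_i$ have no nontrivial common zero, $\mathcal K$ contains no matrix of rank one. Then $\|U\|_{\mathrm F}\le(1-\mu)\operatorname{tr}U$ on $\mathcal K$ for some $\mu>0$. On $\Omega$ we obtain

$$\|Y\|_{\mathrm F}-\lambda\le\sqrt{t\operatorname{tr}U}-\mu\operatorname{tr}U\le t/(4\mu),$$

so (2) holds. If $e$ is a common zero of unit length, the point $((1+\sqrt t)ee^T,1,t)\in\Omega$ has residual $t$ and distance at least $\sqrt{t/2}$ from $X^*$. By homogeneity, (2) fails at the origin. □

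For polyhedra, this hardness comes from insisting on the given point. The next result also needs no proposed constant $\kappa$.

**Theorem 4.2.** *Let $F$ be a rational polynomial map, $\Omega$ a rational polyhedron and $x^*$ a rational solution. With polynomially many operations one can correctly assert one of the following.*

(i) *The error bound fails at $x^*$.*

(ii) *Every neighborhood of $x^*$ contains a solution at which the error bound holds.*

*The problem of distinguishing instances where the error bound holds at $x^*$ from instances where it fails at all solutions near $x^*$ is polynomial-time Turing equivalent to PosSLP.*

*Proof.* Here $G$ is diagonal. Let $g$ be the vector of its diagonal entries, and put $J=g'(x^*)$. By Hoffman's bound [7] and Cramer's rule, one can compute an integer $H\ge1$ of polynomial length such that every consistent system $Jd\ge b$ has a solution with $\|d\|\le H|\max(b,0)|$.

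We first show that if the error bound holds at $x^*$, then it holds near $x^*$ with $\kappa=2H$. Let $x\to x^*$, and let $d_1$ lead from $x$ to a nearest solution. Then $\|d_1\|=O(\varphi(x))$, so

$$g(x)+Jd_1\ge-\omega\mathbf 1\qquad\text{with }0\le\omega=o(\varphi(x)).$$

This linear system is consistent, so it has a solution $d$ with $\|d\|\le H\varphi(x)$. For this $d$ we have $\varphi(x+d)=o(\varphi(x))$. The assumed error bound at $x+d$ gives $\operatorname{dist}(x,X^*)\le(H+o(1))\varphi(x)$.

Now consider two statements about $r>0$. The first is that (4) holds with $\kappa=2H$ on $\mathcal B_{3\kappa r}(x^*)$. The second is that this ball contains a solution at which the error bound holds. They have polynomial length and the forms $\forall\exists$ and $\exists\forall\exists$. By Lemma 2.3(1), repeated squaring gives $r_0$ such that both truth values are constant on $(0,r_0]$ and Assumption 1 holds with $x_0=x^*$.

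Apply Theorem 3.1. Outcome (a) makes the first statement false for all small $r$, which gives (i). Outcome (b) makes the second true for all small $r$, which gives (ii). So the distinguishing problem lies in $\mathrm P^{\mathrm{PosSLP}}$.

For the converse, take a straight-line program with values $M_0=1,M_1,\dots,M_k=M$. Replacing $M$ by $2M-1$, we may assume $M\ne0$. Put $a_0=e_0=t$. For an instruction with operands $M_i,M_l$ and result $M_j$, introduce unknowns $a_j,e_j$ and the equations

$$e_j=e_ie_l,\qquad a_j=\begin{cases}a_ie_l\pm a_le_i,&\text{if }M_j=M_i\pm M_l,\\ a_ia_l,&\text{if }M_j=M_iM_l.\end{cases}$$

Add $s=a_ke_k$ and $s\ge0$. The Jacobian has full row rank. The equations define a curve parametrized by $t$, on which $a_j=M_je_j$ and $s=Mt^{2\nu}$ for some integer $\nu\ge1$.

If $M>0$, the whole curve lies in $\Omega$, and the error bound holds at the origin. If $M<0$, the origin is the only solution. Replacing $s$ by $0$ on the curve then gives points of $\Omega$ with norm at least $|t|$ and residual $|M|t^{2\nu}$, so the error bound fails at the only solution. □

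The first part of this proof uses nothing about the algorithm except the alternative (a)/(b). Hence any procedure meeting the specification of Theorem 3.1 decides PosSLP. Conversely, the outcome of our algorithm can be computed in polynomial time with a PosSLP oracle. A correct outcome can therefore be found in polynomial time in the bit model if and only if $\mathrm{PosSLP}\in\mathrm P$.
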